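# The capacity of natural selection to record environmental history

Claude

*Autonomous unpublished manuscript*

The information that a lineage gains by selection cannot exceed its mismatch load. Only part of that gain distinguishes the lineage's environmental history from other histories, and we ask how large this part can be. We consider infinite haploid asexual populations with a fixed set of types. They evolve for $T$ generations in environments composed of $m=d+1$ conditions, with log-fitness differences of at most $\ell\le1$. Suppose that average load exceeds average information gain by at most $B$, where $2m\le B\le T\ell/\mathrm e$. We show that the largest possible mutual information between an individual's type and its environmental history is

$$d\log\left[\sqrt{B/d}\;\log(T\ell/B)\right]+O(d),$$

with no restriction on the number of types. When $d$ and $B/d$ are large, we determine the remainder to within $o(d)$. In an explicit range of long durations and many conditions, the least load needed to record a given amount of information is Kimura's linear term plus a term exponential in the information per condition. Under weak selection, almost none of the exponential term need appear as regret.

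natural selection | mutual information | mismatch load | channel capacity

> **Significance.** Kimura's one-for-one relation between load and information suggests that selection can record its environment at a constant price per bit. We show that this fails for asexual populations with fixed types facing a limited repertoire of conditions. After a small allowance per condition, the load grows nearly exponentially with the information recorded. The upper bounds hold for arbitrary environmental change, including frequency dependence.

Kimura showed that the information gained in an allele substitution equals its substitution load (1). Later limits on information gain, for changing environments and for finite populations, are also linear in a cost of selection (2, 3). Most recently, McGee et al. described selection as repeated play of a Population versus Environment game and proved that information gain is at most hindsight regret in every sequence of environments (4).

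McGee et al. also distinguish information gain from the mutual information between types and histories. If the same allele sweeps in every environment, each lineage gains information, but its genotype reveals nothing about where it evolved. Mutual information measures what a genotype does reveal. Their results bound it by the average regret, and hence by the average load, but leave open how much load it actually requires.

The answer depends on a feature of their game that does not enter their bounds: the number of conditions. Related dependence on dimension is known elsewhere. A fixed smooth $d$-parameter model conveys about $\frac d2\log T$ nats in $T$ observations (5). Entropic optimal transport has similar asymptotics for fixed marginals (6, 7), and a Gaussian extremal inequality when the two marginals coincide (8). Logarithmic capacities also arise for random patterns in associative memories (9). Here we optimize over fitnesses, standing variation and environments together, and the constraint is load.

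We first reduce a history to a tally of conditions. We then give matching bounds on the information that a type can carry about this tally, and invert them to find the least load. Complete proofs are in the *SI Appendix*.

## Selection as a Channel from Histories to Types

We use the model of ref. 4, with natural logarithms. There are finitely many types and $m\ge2$ conditions, and we write $d=m-1$. Type $i$ has fitness $W_{ij}>0$ in condition $j$. Let $W_{*j}=\max_iW_{ij}$, and assume that the *losses* $\lambda_{ij}=\log(W_{*j}/W_{ij})$ are at most $\ell$.

A history $\omega$ is a sequence $\mathbf x^0,\dots,\mathbf x^{T-1}$ of distributions over conditions. It is *pure* if each generation has a single condition. Selection acts by

$$p_i^{t+1}=\frac{p_i^t\sum_jx_j^tW_{ij}}{\langle W\rangle_{\mathbf p^t,\mathbf x^t}},\qquad \langle W\rangle_{\mathbf p^t,\mathbf x^t}=\sum_{i,j}p_i^tx_j^tW_{ij}.\tag*{[1]}$$

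Histories are unrestricted, so $\mathbf x^t$ may be set by the population's own composition. Information gain and mismatch load are

$$I_\omega^T=D(\mathbf p_\omega^T\,\|\,\mathbf p^0),\qquad L_\omega^T=\sum_{t=0}^{T-1}\log\frac{\sum_jx_j^tW_{*j}}{\langle W\rangle_{\mathbf p^t,\mathbf x^t}}.\tag*{[2]}$$

Hindsight regret $\tilde R^T_\omega$ is $L^T_\omega$ minus the load of the best fixed composition in the same history.

An *ensemble* consists of a fitness matrix, a common initial composition $\mathbf p^0$, and a random history $E$ with finitely many values. Let $G$ be the type of one individual sampled at time $T$, and write $MI^T=MI(G;E)$. Eq. 3 and Theorem 4 of ref. 4 give

$$MI^T\le\langle I^T\rangle\le\langle\tilde R^T\rangle\le\langle L^T\rangle\le T\ell,\tag*{[3]}$$

where brackets average over histories.

We call $\langle L^T\rangle-\langle I^T\rangle$ the **excess load**. It measures the departure from Kimura's equality and vanishes in a completed substitution. For given $m$, $T$ and $\ell$, the **capacity** $C(B)$ is the supremum of $MI^T$ over ensembles with excess load at most $B$. We write

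$$\tau=\log(T\ell/B).$$

## Types Record Only a Tally of Conditions

A history can be very complicated, but the sampled individual descends from a single line of ancestors, each of which met one condition. Following the treatment of individual histories in ref. 10, let $N_j$ count the ancestors that met condition $j$.

**Proposition 1** (*SI Appendix, Appendix A*). *For every ensemble there is a random vector $N$ of nonnegative integers with sum $T$ such that*

$$\Pr(G=i\mid N,E)\propto p_i^0\,\mathrm e^{-N\cdot\lambda_i},\qquad \mathbb E[N\cdot\lambda_G]\le\langle L^T\rangle-\langle I^T\rangle.\tag*{[4]}$$

*The inequality is an equality for pure histories.*

Thus a type depends on the history only through the tally, and the excess load bounds the mismatch that its ancestors experienced.

## Information About the Environment Grows Logarithmically with Load

For selection to distinguish two tallies, different types must prevail under them. This requires specialization, and specialists suffer mismatch whenever their conditions vary. The first theorem quantifies this tradeoff.

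**Theorem 1** (*SI Appendix, Appendix B.2*). *For $0<B\le T\ell$ and $0<\delta\le\frac12$,*

$$C(B)\le d\log\left[\Big(\tau+\frac3\delta\Big)\sqrt{\frac{B/d+\delta^{-3}}{2\pi}}\,\right]+5\delta d+\log m.\tag*{[5]}$$

For example, take three conditions, $\ell=1$ and $10^9$ generations. Information gain can be of order $10^9$ nats, but Eq. 5 with $B=T\ell$ and $\delta=\frac12$ gives $MI^T<28$ nats.

The bound is nearly attained when each type's loss in a condition is inversely proportional to how often that condition occurs in its home history.

**Theorem 2** (*SI Appendix, Appendix C.2*). *Let $\ell\le1$ and $2m\le B\le T\ell/\mathrm e$. Then*

$$C(B)\ge C_-:=d\log\left[(\tau-\log2)\sqrt{\frac{B}{2\pi d}}\,\right]-d\sqrt{\frac{2m}B}-\log d-7.\tag*{[6]}$$

*Moreover, if $0\le\mathcal I\le C_--\log(3d\tau)$, there is an ensemble with $MI^T\ge\mathcal I$ in which every history satisfies*

$$L^T\le\mathcal I+3+B,\qquad \tilde R^T\le\mathcal I+3+\Big(\frac2m+\frac\ell2\Big)B.\tag*{[7]}$$

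Taking $\delta=\frac12$ shows that, throughout the range of Theorem 2,

$$C(B)=d\log\big(\tau\sqrt{B/d}\big)+O(d),\tag*{[8]}$$

with an absolute implied constant. If $d$, $\tau$ and $B/d$ all tend to infinity, at any relative rates, we may let $\delta\to0$ slowly. This gives the exact constant:

$$C(B)=d\log\left(\tau\sqrt{\frac{B}{2\pi d}}\right)+o(d).\tag*{[9]}$$

The factor $\tau$ counts the scales of rarity at which a condition can be recorded. At each scale, its frequency can be resolved to a relative precision of about $\sqrt{d/B}$.

## Capacity When Load Is a Fixed Share of Its Maximum

When $\tau$ stays bounded, the constant is given by a variational problem. With $h$ denoting differential entropy, define

$$\Theta(\epsilon)=\sup\Big\{\tfrac12h(U)+\tfrac12h(V):\ U\ge0,\ \ 0\le V\le1,\ \ \mathbb EU\le1,\ \ \mathbb E[UV]\le\epsilon\Big\}.\tag*{[10]}$$

The variables $U$ and $V$ each have a density and may be dependent. They represent the scaled tally of one condition and the scaled loss in it.

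**Theorem 3** (*SI Appendix, Appendixes B.3 and C.3*). *Fix $0<\epsilon\le1$ and let $\ell\le1$. As $d\to\infty$ and $T\ell/d\to\infty$,*

$$C(\epsilon T\ell)=\frac d2\log\frac{T\ell}{2\pi d}+d\,\Theta(\epsilon)+o(d).\tag*{[11]}$$

The function $\Theta$ is concave, hence continuous, and $C$ is monotone. For $\ell\le1$, Eqs. 9 and 11 therefore determine the capacity to within $o(d)$ whenever $d$ and $B/d$ are large.

Without the constraint on $\mathbb E[UV]$, the entropies are largest for exponential $U$ and uniform $V$. The coupling $U=-\log V$ has $\mathbb E[UV]=\frac14$, so $\Theta(\epsilon)=\frac12$ for $\epsilon\ge\frac14$. In the limit of Theorem 3, the capacity with unlimited load is therefore $\frac d2\log\frac{\mathrm eT\ell}{2\pi d}+o(d)$, and a quarter of the maximum excess load suffices to reach it.

## The Least Load for a Given Amount of Information

Let $L^*(\mathcal I)$ be the infimum of the total load $\langle L^T\rangle$ over ensembles with $MI^T\ge\mathcal I$. Eq. 3 gives $L^*(\mathcal I)\ge\mathcal I$. Theorem 2 with $B=2m$ shows that this is accurate to within $2m+3$ for $\mathcal I$ up to $d\log\tau-O(d+\log\tau)$. The linear price thus covers roughly $\log\log(T\ell/m)$ nats per condition. Beyond that, a second term appears.

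**Theorem 4** (*SI Appendix, Appendix D*). *Let $\ell\le1$ and $\theta=\log(T\ell/d)-2\mathcal I/d$. Suppose that $d$, $\theta$ and $\mathrm e^{\mathcal I/d}/\theta$ tend to infinity, and that $\log\theta=o(d)$. Then*

$$L^*(\mathcal I)=\mathcal I+(1+o(1))\,A,\qquad A=\frac{2\pi d}{\theta^2}\,\mathrm e^{2\mathcal I/d}.\tag*{[12]}$$

*If also $\ell\to0$, this load is attained by ensembles with hindsight regret $\mathcal I+o(A)$.*

In this regime, one more bit per condition multiplies the second term by about four. Under weak selection, almost all of that term can be baseline load, which even the best fixed composition pays and which regret subtracts.

## Discussion

Table 1 collects the results. Regret measures how efficiently selection finds the best available type. It does not measure the cost of the specialization that lets different histories favor different types. For detailed records of the environment, this second cost can dominate.

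**Table 1. Capacity for $\ell\le1$**

| Regime | $C(B)$ |
|---|---|
| Any $m$, with $2m\le B\le T\ell/\mathrm e$ | $d\log(\tau\sqrt{B/d})+O(d)$ |
| $d,\ \tau,\ B/d\to\infty$ | $d\log\big(\tau\sqrt{B/(2\pi d)}\big)+o(d)$ |
| $B=\epsilon T\ell$, with $d,\ T\ell/d\to\infty$ | $\frac d2\log\frac{T\ell}{2\pi d}+d\,\Theta(\epsilon)+o(d)$ |

The assumption of fixed types cannot be dropped. Consider two conditions and a genome of $T$ bits that, in each generation, discards its oldest bit and appends a random one. Let fitness be $1$ if the new bit matches the current condition and $\mathrm e^{-\ell}$ otherwise. Under uniformly random pure histories, each bit independently matches its own generation's condition with probability $1/(1+\mathrm e^{-\ell})$. Then $MI^T$ is linear in $T$. Structured mutation can therefore record the order of events, which selection on standing variation cannot.

Our results concern one individual's type, rather than the composition of the whole population, and they do not cover drift or recombination. The constructions use exponentially many types. We have not determined the $O(d)$ term for fixed $m$, or the capacity for $B<2m$.

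## SI Appendix

### Appendix A. Proof of Proposition 1

Fix a history $\omega$. In each generation independently, draw condition $j$ with probability proportional to $x_j^tW_{*j}$. Let $\nu_\omega$ be the law of the resulting tally. Expanding the product over generations in Eqs. 1 and 2 gives

$$p_\omega^T(i)=\mathrm e^{L_\omega^T}\,p_i^0\sum_n\nu_\omega(n)\,\mathrm e^{-n\cdot\lambda_i}.$$

Define the law of $(N,G)$ given $\omega$ by $P_\omega(n,i)=\mathrm e^{L_\omega^T}\nu_\omega(n)p_i^0\mathrm e^{-n\cdot\lambda_i}$. It has the correct marginal for $G$ and the conditional law in Eq. 4. Marginalization cannot increase divergence, so

$$L_\omega^T-\mathbb E[N\cdot\lambda_G\mid\omega]=D(P_\omega\,\|\,\nu_\omega\otimes\mathbf p^0)\ge I_\omega^T.$$

Equality holds when $\nu_\omega$ is a point mass. ∎

### Appendix B. Upper Bounds

**B.1. An exchange inequality.** We compare two lineages before and after exchanging their types. Representing the resulting kernel by inner products follows ideas of Jelinek (11) and Lovász (12).

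For each $z=(n,\lambda)\in[0,\infty)\times[0,\ell]$, let $\phi_z\ge0$ be a function on a common measure space. Call the family *admissible* if, for all $z,z'$,

$$\int\phi_z\phi_{z'}\le\exp\left[\tfrac12(n-n')(\lambda-\lambda')\right].\tag*{[S1]}$$

Given a probability density $q$ on that space, put $\operatorname{cost}(z)=-2\log\int\phi_z\sqrt q$.

**Lemma 1.** *For every ensemble with excess load at most $B$, there are random points $Z_j=(N_j,\mu_j)$, $j=1,\dots,d$, with $\sum N_j\le T$ and $\mathbb E\sum N_j\mu_j\le B$, such that for every admissible family and every $q$,*

$$MI^T\le\log m+\sum_{j=1}^d\mathbb E\operatorname{cost}(Z_j).$$

*Proof.* Let $J$ be the first condition in which type $G$ has its smallest loss. By Proposition 1,

$$MI^T\le MI(G;N)\le\log m+MI(G;N\mid J).$$

Condition on $J$, relabel the other conditions $1,\dots,d$, and put $\mu_{ij}=\lambda_{ij}-\lambda_{iJ}\in[0,\lambda_{ij}]$. Set $Z_j=(N_j,\mu_{Gj})$. After averaging over $J$, the two constraints follow from Proposition 1.

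Because the full tally sums to $T$, the conditional law of $(N,G)$ has the form $f_1(n)f_2(i)\exp(-\sum_{j\le d}n_j\mu_{ij})$. Let $\rho(n,i)$ be its ratio to the product of its marginals. For an independent copy $(N',G')$, write $\rho=\rho(N,G)$ and $\rho'=\rho(N',G')$. Then

$$\rho(N,G')\,\rho(N',G)=\rho\rho'\exp\sum_{j\le d}(N_j-N_j')(\mu_{Gj}-\mu_{G'j}).$$

Each factor on the left has mean one. By Cauchy–Schwarz, the square root of their product has mean at most one.

Define $\Phi(t_1,\dots,t_d)=\mathbb E\big[\sqrt\rho\prod_j\phi_{Z_j}(t_j)\big]$. Eq. S1 and the preceding observation give

$$\int\Phi^2=\mathbb E\Big[\sqrt{\rho\rho'}\prod_j\int\phi_{Z_j}\phi_{Z'_j}\Big]\le1.$$

Applying Cauchy–Schwarz against $\prod_j\sqrt{q(t_j)}$ yields

$$\mathbb E\Big[\sqrt\rho\prod_j\int\phi_{Z_j}\sqrt q\Big]\le1.$$

Jensen's inequality gives $\mathbb E\log\rho\le\sum_j\mathbb E\operatorname{cost}(Z_j)$. The left side is the mutual information for this value of $J$. Average over $J$. ∎

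We use *bumps* with center $c$, precision $s$ and radius $r$:

$$\phi(t)=(2s/\pi)^{1/4}\,\mathrm e^{-s(t-c)^2}\,\mathbf 1\{|t-c|\le r\}.$$

Gaussian integration and the Gaussian tail bound give

$$\int\phi\phi'\le\exp\Big[-\frac{ss'}{s+s'}(c-c')^2\Big],\qquad\Big(\int\phi\Big)^2\ge\big(1-\mathrm e^{-sr^2}\big)^2\sqrt{2\pi/s}.\tag*{[S2]}$$

**B.2. Proof of Theorem 1.** Put $u_0=\delta B/(d\ell)$, $v_0=\delta B/T$ and $\gamma=1+\delta^2$. For $z=(n,\lambda)$, define

$$u=n+u_0,\qquad v=\lambda+v_0,\qquad s=uv,\qquad c=\tfrac12\log(u/v).$$

Let $\phi_z$ be the bump with center $c$, precision $\gamma(s+\delta^{-3})$ and radius $\delta$.

*Admissibility.* Two bumps overlap only if $y=c-c'$ satisfies $|y|\le2\delta\le1$. In that case, put $a=(s+s')/(2\sqrt{ss'})\ge1$. We have

$$-\tfrac12(n-n')(\lambda-\lambda')=\sqrt{ss'}\,(\cosh y-a).$$

The exponent in Eq. S2 only grows in magnitude when precisions increase, so the overlap is at most $\exp[-\sqrt{ss'}\,\gamma y^2/(2a)]$. Since $\gamma y^2/2\le1\le a$,

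$$a+\frac{\gamma y^2}{2a}\ge1+\frac{\gamma y^2}2\ge1+\frac{y^2}2+\frac{y^4}8\ge\cosh y.$$

This proves Eq. S1.

*Cost.* Put $u_1=T/d+u_0$, and let

$$c_-=\tfrac12\log\frac{u_0}{\ell+v_0},\qquad c_+=\tfrac12\log\frac{u_1}{v_0}.$$

Every center satisfies $c\ge c_-$ and $(c-c_+)_+\le u/(2u_1)$. Take

$$q(t)=Q^{-1}\exp[-\delta(t-c_+-\delta)_+]\qquad\text{for }t\ge c_--\delta.$$

Since $c_+-c_-=\log(1+\mathrm e^\tau/\delta)\le\tau+1/\delta$, the normalizing constant satisfies

$$Q=c_+-c_-+2\delta+1/\delta\le\tau+3/\delta.$$

Eq. S2 and $\mathrm e^{-1/\delta}\le\delta$ now give

$$\operatorname{cost}(z)\le\log Q+\frac{\delta u}{2u_1}+\frac12\log\frac{\gamma(s+\delta^{-3})}{2\pi}-2\log(1-\delta).$$

Summed over the points of Lemma 1, the values of $u$ total at most $du_1$. The values of $s$ have expected total at most

$$B+v_0T+du_0\ell+du_0v_0\le(1+\delta)^2B.$$

Apply Jensen's inequality to the logarithm. Eq. 5 follows because

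$$\tfrac12\delta+\tfrac12\log\gamma+\log(1+\delta)-2\log(1-\delta)\le5\delta.\qquad∎$$

**B.3. Upper bound in Theorem 3.** Put $b=T\ell/d$ and use the coordinates $u=dn/T$ and $v=\lambda/\ell$. The right side of Eq. S1 becomes $\exp(\frac b2\Delta u\,\Delta v)$. The points of Lemma 1 satisfy $\sum u_j\le d$ and $\mathbb E\sum u_jv_j\le\epsilon d$.

*Multipliers.* Replace the constraint $\mathbb EU\le1$ in Eq. 10 by $\mathbb EU\le a$. The supremum is finite and nondecreasing in $(a,\epsilon)$. It is concave, because entropy is concave under mixtures. Hence there are $\alpha,\beta\ge0$ such that every pair with $U\ge0$, $\mathbb EU<\infty$ and $0\le V\le1$ satisfies

$$\tfrac12h(U)+\tfrac12h(V)-\alpha\,\mathbb EU-\beta\,\mathbb E[UV]\le\log\mathcal L,\qquad\log\mathcal L:=\Theta(\epsilon)-\alpha-\beta\epsilon.\tag*{[S3]}$$

We have $\alpha>0$. Otherwise, taking $U$ log-uniform on $[1,R]$ and $V=1/U$ would make the left side $\log\log R-\beta$, which is unbounded.

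*A longest-path function.* Let $w(u,v)=\mathrm e^{-\alpha u-\beta uv}$. Call a polygonal path in $[0,\infty)\times[0,1]$ *descending* if $u$ strictly increases and $v$ strictly decreases along it. Give it length $\int w\sqrt{|\dot u\dot v|}\,dt$. Lengths of this kind also govern longest increasing subsequences (13).

Sample $(U,V)$ on such a path with density in $t$ proportional to the integrand. By change of variables, the left side of Eq. S3 equals the logarithm of the path's length. Every length is therefore at most $\mathcal L$.

Let $S(z)\in[0,\mathcal L]$ be the supremum of the lengths of descending paths ending at $z$, allowing the trivial path. If the segment from $z$ to $z'$ is descending, appending it gives

$$S(z')-S(z)\ge w_{\min}\sqrt{|\Delta u\,\Delta v|},\tag*{[S4]}$$

where $w_{\min}$ is the minimum of $w$ on the segment.

*Admissibility.* Fix a small $\delta>0$. Choose $\bar u>0$ so that

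$$-\log(\delta\alpha)+\alpha(u/2+2)\le\log\mathcal L+\alpha u\qquad\text{for all }u>\bar u.$$

Use two disjoint copies of $\mathbb R$, and bumps of radius $b^{-1/3}$:

- For $u\le\bar u$, use the first copy, with center $S(z)+\delta(u/\bar u-v)$ and precision $(1+\delta)b/w(z)^2$.
- For $u>\bar u$, use the second copy, with center $(u-v)/2$ and precision $b$.

On the second copy, Eq. S1 follows from Eq. S2 and $(\Delta u-\Delta v)^2/4\ge-\Delta u\,\Delta v$. On the first copy, it is immediate when $\Delta u\,\Delta v\ge0$, since overlaps are at most one.

When $\Delta u\,\Delta v<0$, the term involving $\delta$ separates the centers, so overlapping bumps have $|\Delta u|+|\Delta v|=O(b^{-1/3})$. The function $w$ is positive and continuous on $[0,\bar u]\times[0,1]$. For large $b$ we therefore have $2(1+\delta)w_{\min}^2\ge w(z)^2+w(z')^2$. Eqs. S2 and S4 then give Eq. S1.

*Cost.* For large $b$, the bumps on the first copy lie in an interval of length $\mathcal L+3\delta$. Spread mass $1-\delta$ of $q$ uniformly over it. On the second copy, take $q(t)=\delta\alpha\,\mathrm e^{-\alpha(t+1)}$ for $t\ge-1$. Eq. S2 and the choice of $\bar u$ give, uniformly in $z$,

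$$\operatorname{cost}(z)\le\tfrac12\log\frac b{2\pi}+\log\mathcal L+\alpha u+\beta uv+O(\delta)+o(1).$$

Apply Lemma 1 and then let $\delta\to0$. ∎

### Appendix C. Constructions

**C.1. Choosing distinguishable histories.** A *codeword* specifies a type, its initial weight, and a pure home history. The history spends prescribed numbers of generations in conditions $1,\dots,d$ and the remainder in condition $m$. All types have fitness one in condition $m$ and at most one elsewhere. In particular, $\lambda_{ij}\le-\log W_{ij}$.

Suppose that $p_\omega^T(i)\propto K_{\omega i}$, where $K_{\omega i}\in(0,1]$ depends only on the two codewords and $K_{\omega\omega}=1$. Put $\eta=1/(2d)$. We use random coding with expurgation (14).

**Lemma 2.** *Suppose that two independent random codewords satisfy $\mathbb E K_{\omega i}^{1-\eta}\le\mathrm e^{-\Lambda}$. For every positive integer $M\le\mathrm e^\Lambda/(16d)$, there are $M$ codewords whose equiprobable histories give $MI^T\ge\log M-2$. In each of these histories,*

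$$1-p_\omega^T(\omega)\le\eta,\qquad\sum_ip_\omega^T(i)\log(1/K_{\omega i})\le\tfrac12.\tag*{[S5]}$$

*Proof.* Draw $2M$ codewords. Call $\omega$ bad if

$$\sum_{i\ne\omega}\big(K_{\omega i}^{1-\eta}+K_{i\omega}^{1-\eta}\big)>\eta.$$

By Markov's inequality, this has probability at most $4M\mathrm e^{-\Lambda}/\eta\le\frac12$. Some draw thus contains $M$ codewords that are not bad, and we keep these.

Every row and column of $K$ now has sum in $[1,1+\eta]$. Together with $K\log(1/K)\le K^{1-\eta}/(\mathrm e\eta)$, this gives Eq. S5. It follows that $H(G\mid E)\le\frac12+\log(1+\eta)$. Also $\Pr(G=i)\le(1+\eta)/M$, so $H(G)\ge\log M-\log(1+\eta)$. Subtracting proves the claim. ∎

**C.2. Proof of Theorem 2.** Put $\kappa=B/m\ge2$, $n_0=\lceil\kappa/\ell\rceil$ and $n_1=\lfloor T/d\rfloor$. Since $n_0\le2\kappa/\ell$,

$$\mathcal H:=\sum_{n=n_0}^{n_1}\frac1n\ge\log\frac{n_1+1}{n_0}\ge\tau-\log2>0.$$

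Codeword $i$ has $d$ independent tallies $n_{ij}$, each equal to $n\in[n_0,n_1]$ with probability $1/(n\mathcal H)$. Its type has

$$W_{ij}=\exp(-\kappa/n_{ij}),\qquad p_i^0\propto\prod_jn_{ij}^{-\kappa}.$$

Losses are at most $\ell$. Writing $r_j=n_{\omega j}/n_{ij}$, Eq. 1 gives

$$p_\omega^T(i)\propto K_{\omega i}=\prod_j\big(r_j\,\mathrm e^{1-r_j}\big)^\kappa.$$

*Information.* Let $k=(1-\eta)\kappa\ge1$. For fixed $n'$, the function $n\mapsto n^{-1}\big[(n'/n)\,\mathrm e^{1-n'/n}\big]^k$ is unimodal. Its sum over $[n_0,n_1]$ is at most its integral plus its maximum on that interval. By Stirling's bound, the sum is at most

$$\mathrm e^kk^{-k}\Gamma(k)+\frac1{n_0}\le\sqrt{\frac{2\pi}k}\,\mathrm e^{1/(12k)}+\frac1k\le\sqrt{\frac{2\pi}k}\,\mathrm e^{1/\sqrt k}.$$

Now $k\ge B/(2m)$, and $\frac d2\log(kd/B)=\frac d2\log[(1-\eta)d/m]>-1$. For each fixed $\omega$, we obtain

$$\mathbb E K_{\omega i}^{1-\eta}\le\mathrm e^{-\Lambda},\qquad\Lambda=C_-+\log d+6.$$

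For $0\le\mathcal I\le C_-$, take $M=\lceil\mathrm e^{\mathcal I+2}\rceil$. Then $\log M\le\mathcal I+3\le\Lambda-\log(16d)$, and Lemma 2 gives $MI^T\ge\mathcal I$.

*Excess load.* By Proposition 1, $L_\omega^T-I_\omega^T$ is at most the mean of $\kappa\sum_jr_j$ under $\mathbf p_\omega^T$. This quantity equals $\kappa d$ for $i=\omega$. For other $i$, the inequality $2\log r\le r$ bounds it by $2\kappa d+2\log(1/K_{\omega i})$. Hence Eq. S5 gives

$$L_\omega^T-I_\omega^T\le\kappa d(1+\eta)+1\le\kappa m=B.$$

This proves Eq. 6, which is trivial if $C_-<0$.

*Total load.* The sum $\sum_j\log n_{ij}$ ranges over an interval of length at most $d\tau+1$. It therefore falls in some unit interval with probability at least $1/(3d\tau)$. Condition the codewords on this event. This lowers $\Lambda$ by at most $\log(3d\tau)$, so the same choice of $M$ works for the stated range of $\mathcal I$.

Now $p_\omega^0\ge\mathrm e^{-\kappa}/M$, and type $\omega$ grows by the factor $\mathrm e^{-\kappa d}$ in its home history. The lineage's cumulative log growth is thus at least $-\log M-B$. Since $W_{*j}\le1$, the load bound in Eq. 7 follows.

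*Regret.* For a fixed composition $\mathbf f$ and numbers $a_i\in[0,\ell]$,

$$-\log\sum_if_i\mathrm e^{-a_i}\ge\sum_if_i(1-\mathrm e^{-a_i})\ge(1-\ell/2)\sum_if_ia_i.$$

Every type satisfies $\kappa\sum_jr_j\ge\kappa\sum_j(1+\log r_j)\ge\kappa(d-1)$. So every fixed composition has cumulative log growth at most $-(1-\ell/2)\kappa(d-1)$. Subtracting the lineage's log growth gives the regret bound in Eq. 7. ∎

**C.3. Lower bound in Theorem 3.** Fix $\zeta>0$ and take a nearly optimal pair $(U,V)$ in Eq. 10. We regularize it in four steps:

1. Shrink $U$ slightly, so that both moment constraints are strict.
2. Condition on $U\le R$ for large $R$. The entropies converge by dominated convergence.
3. Mix in a small amount of the uniform law on $[0,R]\times[0,1]$, and average over the cells of a fine grid. Mixing loses arbitrarily little entropy, and averaging loses none.
4. Couple the two marginals in opposite order, which cannot increase $\mathbb E[UV]$.

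Now $U$ has a positive step density $f$ on $[0,R]$, and $V=g(U)$ with $g$ piecewise linear and strictly decreasing. Both constraints remain strict, and

$$\tfrac12h(U)+\tfrac12h(V)=\mathbb E\log\frac{\sqrt{|g'(U)|}}{f(U)}\ge\Theta(\epsilon)-\zeta.$$

Put $b=T\ell/d$. Let $\hat U$ be $U$ rounded down to a multiple of $d/T\le1/b$. Codeword $i$ consists of $d$ independent copies $u_{ij}$ of $\hat U$. Give it tallies $Tu_{ij}/d$ and

$$W_{ij}=\mathrm e^{-\ell g(u_{ij})},\qquad p_i^0\propto\exp\Big[b\sum_j\int_0^{u_{ij}}y\,g'(y)\,dy\Big].$$

Then $p_\omega^T(i)\propto K_{\omega i}=\exp\big[-b\sum_j\mathcal D(u_{\omega j},u_{ij})\big]$, where

$$\mathcal D(u,u')=\int_u^{u'}(y-u)\,|g'(y)|\,dy\ge\tfrac12\min|g'|\,(u-u')^2.$$

Let $F(u)=\mathbb E\exp[-(1-\eta)b\,\mathcal D(u,\hat U)]$. The quadratic bound shows that $\sqrt b\,F$ is uniformly bounded. Away from the endpoints and the finitely many breakpoints of $f$ and $g$, the function $\mathcal D(u,\cdot)$ is exactly quadratic near $u$. Since the grid spacing is $o(b^{-1/2})$,

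$$\sqrt b\,F(u)\to\sqrt{2\pi}\,f(u)/\sqrt{|g'(u)|},$$

uniformly outside any fixed neighborhood of those points.

By the law of large numbers, there is a fixed $\epsilon'<\epsilon$ such that, with probability tending to one, a codeword satisfies

$$\sum_ju_j\le d,\qquad\sum_ju_jg(u_j)\le\epsilon'd,\qquad\sum_j\log F(u_j)\le-d\Big[\tfrac12\log\frac b{2\pi}+\Theta(\epsilon)-2\zeta\Big].$$

Condition on this event. The first inequality ensures that the tallies fit into $T$ generations. The third allows Lemma 2 with

$$\Lambda=d\Big[\tfrac12\log\frac b{2\pi}+\Theta(\epsilon)-2\zeta\Big]-\log2,$$

and gives $MI^T\ge\Lambda-O(\log d)$. By the second inequality and Eq. S5, the excess load is at most $(\epsilon'+\eta)T\ell$. This is below $\epsilon T\ell$ for large $d$. Let $\zeta\to0$. ∎

### Appendix D. Proof of Theorem 4

Fix $0<\zeta<1$ and put $B_\pm=(1\pm\zeta)A$. Then $B_\pm/d\to\infty$, and

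$$\tau_\pm=\log(T\ell/B_\pm)=\theta+2\log\theta+O(1)\sim\theta.$$

Consequently,

$$d\log\left(\tau_\pm\sqrt{\frac{B_\pm}{2\pi d}}\right)=\mathcal I+\frac d2\log(1\pm\zeta)+o(d).$$

By Eq. 9, eventually $C(B_-)<\mathcal I$. Any ensemble with $MI^T\ge\mathcal I$ then has excess load above $B_-$, so Eq. 3 gives $\langle L^T\rangle\ge\mathcal I+B_-$.

At $B_+$ we have $\log(3d\tau_+)=o(d)$, so eventually $\mathcal I\le C_--\log(3d\tau_+)$. Theorem 2 supplies an ensemble with load at most $\mathcal I+3+B_+$. If $\ell\to0$, Eqs. 3 and 7 show that its average regret is $\mathcal I+o(A)$. Letting $\zeta\to0$ slowly completes the proof. ∎
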